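# Absolute Expressiveness of Defeasible Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Maher (2012; 2013) compared the four defeasible logics of the **DL** framework by simulating one within another, and expected their well-founded counterparts, the **WFDL** logics, to be related in the same way. We determine exactly what each of these eight logics can express with respect to addition of facts, for finite propositional theories that may use auxiliary symbols. A map from sets of facts to strict and defeasible conclusions is definable in a **DL** logic if and only if it satisfies five postulates, one of which is the anti-exchange law of convex geometries. Similar lists characterize the **WFDL** logics, defined by the well-founded semantics of the standard meta-programs. Circuit sizes determine the size of the smallest defining theory, up to a polynomial.

The two families turn out to be incomparable, and the expectation about **WFDL** fails. With respect to addition of facts, one **WFDL** logic is strictly more expressive than the other three. With respect to addition of rules, no two of them are equally expressive.

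## 1 Introduction

A defeasible logic is specified by inference rules, which can be varied in several ways. Ambiguity may be blocked or propagated. Competing rules may be overcome by a team or by an individual rule. Failure may mean finite failure, as in **DL** (Antoniou et al. 2000; Billington et al. 2010), or may include the detection of loops, as in **WFDL** (Maher and Governatori 1999). These choices give eight logics, and one would like to know which choices affect what can be expressed.

Maher (2012) made this question precise using simulation in the presence of additions to a theory. Maher (2013) showed that the four **DL** logics are equally expressive with respect to (wrt) addition of facts, and that team and individual defeat are equally expressive wrt addition of rules. That paper closed by predicting the same results for **WFDL** and by asking about argumentation. Later work made comparisons with the logics of Nute and Maier (Maher 2014) and with a scalable logic (Maher et al. 2020). These results all relate one logic to another, without identifying the behaviours that a logic can have.

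We identify those behaviours, for finite propositional theories under addition of facts. The main result, Theorem 8, is a representation theorem in the tradition of (Kraus et al. 1990). It is also akin to results on the sets of models realizable by logic programs and argumentation frameworks (Strass 2014). The equal expressiveness of the **DL** logics follows because one list of postulates characterizes all four. The theorem also isolates the limitation of finite failure: the literals that are not strictly refuted must form a convex geometry, however many auxiliary symbols are used.

Sections 2 and 3 describe the logics and the postulates. Section 4 gives the representation theorem, and Section 5 uses it to compare **DL** with **WFDL**. Section 6 treats the case where only defeasible conclusions are observed, in which **WFDL** can be exponentially more succinct. Section 7 classifies the **WFDL** logics wrt addition of rules. Section 8 addresses argumentation; wrt addition of rules it covers grounded last-link argumentation over defeasible rules. The proofs are collected in the appendix.

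## 2 Defeasible Logic

A *defeasible theory* $D$ consists of finitely many facts (literals), finitely many labelled rules, and an acyclic superiority relation $>$ on the rules. A rule $r$ has a set of literals $B_r$ as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). The complement of $q$ is ${\sim}q$, and rules with complementary heads *oppose* each other. The language $\Sigma(D)$ is closed under complement. We write $R[q]$, $R_s[q]$ and $R_{sd}[q]$ for the rules, the strict rules, and the strict or defeasible rules with head $q$.

Strict conclusions have the form $\pm\Delta q$. Defeasible conclusions have the form $\pm d\,q$, where the principal tag $d$ is one of $\partial,\partial^*,\delta,\delta^*$. The tags $\partial,\partial^*$ block ambiguity. The tags $\delta,\delta^*$ propagate it, using an auxiliary tag $\sigma$ for support. A star indicates individual defeat, and its absence team defeat.

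Each tag has a standard meta-program (Maher and Governatori 1999; Antoniou et al. 2000; Governatori and Maher 2017). Kunen's semantics of that program gives $\mathbf{DL}(d)$, and the well-founded semantics gives $\mathbf{WFDL}(d)$. Appendix A defines all eight logics in full.

We record conclusions as truth values. Thus $d(q)$ is $1$ if $+d\,q$ is concluded, $0$ if $-d\,q$ is concluded, and $\frac12$ if neither is; likewise for $\Delta(q)$ and $\sigma(q)$. On values, $\wedge$ is minimum, $\vee$ is maximum, and $\operatorname{not}x=1-x$. The information order has $x\sqsubseteq y$ iff $x=\frac12$ or $x=y$. Both $\le$ and $\sqsubseteq$ extend pointwise. We write $[\varphi]$ for $1$ or $0$ according to whether $\varphi$ holds, and $X+q$ and $X-q$ for adding and removing an element.

## 3 Simulation and Definability

The sum $D+A$ of two theories is their componentwise union. An addition $A$ is *modular* for $D_1$ and $D_2$ if it shares no labels with them and $\Sigma(A)\cap\Sigma(D_2)\subseteq\Sigma(D_1)$.

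**Definition 1** (Maher 2012; 2013). $D_2$ *simulates* $D_1$ wrt a class of additions if, for every modular $A$ in the class, $D_1+A$ and $D_2+A$ give the same values $\Delta(q)$ and $d(q)$ to every $q\in\Sigma(D_1+A)$. Each theory is read in its own logic. One logic simulates another if every theory of the second is simulated by some theory of the first.

The classes of interest are sets of facts, and sets of rules without superiority statements. Under addition of facts, the behaviour of a theory is a single finite object.

**Definition 2.** Let $\Sigma$ be a finite set of literals closed under complement. An *operator* $C$ on $\Sigma$ assigns to each $F\subseteq\Sigma$ a pair $C(F)=(\Delta_F,d_F)$ of maps from $\Sigma$ to $\{0,\frac12,1\}$. We put
$$L(F)=\{q:\Delta_F(q)=1\},\qquad G(F)=\{q:\Delta_F(q)\neq0\}.$$
A theory $D$, possibly over a larger language, *defines* $C$ if $D+F$ has the values $C(F)$ on $\Sigma$ for every $F\subseteq\Sigma$.

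Facts about symbols that occur in neither theory have no effect on other symbols. So $D_2$ simulates $D_1$ wrt addition of facts iff the two define the same operator on $\Sigma(D_1)$.

**Definition 3.** The following postulates range over all $F,F'\subseteq\Sigma$ and $p,q\in\Sigma$.

- **P1 (Strict monotony).** $\Delta_F(q)=1$ for $q\in F$, and $F\subseteq F'$ implies $\Delta_F\le\Delta_{F'}$.
- **P2 (Strict cumulativity).** If $\Delta_F(q)=1$ then $C(F)=C(F+q)$.
- **P3 (Persistence).** If $\Delta_F(q)=\frac12$ then $C(F)\sqsubseteq C(F+q)$.
- **P4 (Consistency).** $\Delta_F(q)\le d_F(q)\le\Delta_F(q)\vee\operatorname{not}d_F({\sim}q)$.
- **P5 (Anti-exchange).** If $p\ne q$ and $\Delta_F(p)=\Delta_F(q)=0$, then $\Delta_{F+q}(p)=0$ or $\Delta_{F+p}(q)=0$.
- **P6 (Decisiveness).** $\Delta_F(q)\ne\frac12$.
- **P4⁻ (Weak consistency).** $\Delta_F(q)\le d_F(q)\le\Delta_F(q)\vee\operatorname{not}\Delta_F({\sim}q)$, and $d_F(q)=d_F({\sim}q)=1$ implies $\Delta_F(q)=1$.

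P2 and P3 say that a new fact can withdraw a conclusion only if that fact had been strictly refuted. Under P1–P3, both $L$ and $G$ are closure operators. P5 then says that $G$ has the *anti-exchange property*: two distinct elements outside a closed set cannot each generate the other over that set. Such a closure operator is a *convex geometry* (Edelman and Jamison 1985), except that we do not require the empty set to be closed.

## 4 The Postulates Characterize Definability

We now construct a theory from an operator. A *ternary circuit* is an acyclic circuit with gates $\wedge,\vee,\operatorname{not}$ and constants $0,\frac12,1$. A *monotone circuit* uses only $\wedge,\vee,0,1$.

**Definition 4.** A ternary circuit is encoded with a new proposition $g$ for each gate.

| Gate | Rules |
|---|---|
| $g=h_1\wedge h_2$ | $h_1,h_2\Rightarrow g$ |
| $g=h_1\vee h_2$ | $h_1\Rightarrow g$ and $h_2\Rightarrow g$ |
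| $g=\operatorname{not}h$ | $\Rightarrow g$ and, superior to it, $h\Rightarrow\neg g$ |
| $g=\frac12$ | $\Rightarrow g$ and, superior to it, $g\Rightarrow\neg g$ |
| $g=1$ | $\Rightarrow g$ |
| $g=0$ | none |

For a literal $p$, the new proposition $\mathit{strict}(p)$ has the rule $p\to\mathit{strict}(p)$ and, superior to it, $\Rightarrow\neg\mathit{strict}(p)$.

The proposition $\mathit{strict}(p)$ is taken from (Maher 2013). It makes the strict value of $p$ available as a defeasible value.

**Definition 5.** Let $C$ satisfy P1–P4. The theory $T(C)$ has no facts and has the following rules. All symbols outside $\Sigma$ are new.

1. For each $q\in\Sigma$, take monotone circuits for $X\mapsto[q\in L(X-q)]$ and $X\mapsto[q\in G(X-q)]$, with outputs $l_q$ and $g_q$. Encode them as in Definition 4, but with strict arrows, using the literals of $\Sigma$ as inputs.
2. Include $\omega\to\omega$ and, for each $q\in\Sigma$,
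$$l_q\to e_q,\qquad g_q,\omega\to e_q,\qquad \mathit{strict}(e_q)\to q .$$
3. Take a ternary circuit that maps $\Delta_F$ to $d_F$ for every $F$, with outputs $w_q$. Encode it with the propositions $\mathit{strict}(p)$, $p\in\Sigma$, as inputs.
4. For each $q\in\Sigma$, include $w_q\Rightarrow q$.

Lemma 26 shows that these circuits exist. Parts 1 and 2 reproduce the strict conclusions. They are recursive, because each literal of $\Sigma$ is both an input and an output. Anti-exchange is the condition under which finite failure gets through this recursion. Parts 3 and 4 compute the defeasible conclusions from the strict ones.

**Example 6.** Use parts 3 and 4 alone, with $w_a=1$, $w_q=\operatorname{not}\mathit{strict}(a)$, and all other outputs $0$. With no facts, every logic concludes $+d\,a$ and $+d\,q$. Adding the fact $a$ gives $-d\,q$. So P2 does not extend to literals that are only defeasibly proved.

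One of the eight logics has an extra capability.

**Example 7.** Consider
$$r_1:\ \Rightarrow z\qquad r_2:\ \Rightarrow\neg z\qquad r_3:\ z\Rightarrow z$$
with $r_3>r_2$ and $r_2>r_1$, in $\mathbf{WFDL}(\delta)$. Since $r_1$ is beaten, support for $z$ can come only from the loop $r_3$, and so $\sigma(z)=0$. However, the team for $z$ wins exactly if $z$ holds, and this dependence passes through negation, so $\delta(z)=\frac12$.

Now add $\Rightarrow\neg q$ and a superior rule $z\Rightarrow q$. Then $\delta(\neg q)=1$ and $\delta(q)=\frac12$, while all strict values are $0$. This violates P4.

**Theorem 8 (Representation Theorem).** *Let $C$ be an operator.*

*(a) For each $d\in\{\partial,\partial^*,\delta,\delta^*\}$, $C$ is definable in $\mathbf{DL}(d)$ iff it satisfies P1–P5.*

*(b) For each $d\in\{\partial,\partial^*,\delta^*\}$, $C$ is definable in $\mathbf{WFDL}(d)$ iff it satisfies P1, P2, P4 and P6.*

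*(c) $C$ is definable in $\mathbf{WFDL}(\delta)$ iff it satisfies P1, P2, P4⁻ and P6.*

*In (a) and (b), $T(C)$ is a defining theory.*

The theorem also bounds what could be gained from new treatments of ambiguity or defeat.

**Corollary 9.** *Suppose a logic has the $\pm\Delta$ inference rules of **DL** and any number of further tags. Suppose the inference rules for those tags are monotone in the conclusions already drawn, and refer to facts only through $\pm\Delta$ conclusions. Then every operator that it defines, and that satisfies P4, is definable in each $\mathbf{DL}(d)$.*

With suitable circuits, the construction is within a polynomial of the best possible.

**Theorem 10.** *Let $C$ be definable in one of the eight logics, and let $s$ be the least size of a theory defining it there. Let $k$ be the least total size of monotone circuits for $L$ and $G$ and a ternary circuit mapping each $\Delta_F$ to $d_F$. Then $s+|\Sigma|$ and $k+|\Sigma|$ are each bounded by a fixed polynomial in the other.*

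*Moreover, if a theory in one of the eight logics can be simulated in another wrt addition of facts, then a simulating theory can be computed in polynomial time.*

## 5 Finite Failure and Well-Founded Failure

The *strict closure* of a theory $D$ is the map $L$ of its operator on $\Sigma(D)$. It is ordinary closure under the facts and strict rules, and is the same in all eight logics.

**Example 11.** Let $D$ consist of $p\to q$ and $q\to p$. In **DL** its operator violates P6. In **WFDL** it violates P5, since $p$ and $q$ both fail while each, as a fact, proves the other.

Recursion as such is not the obstacle. The rules $p_i,p_k\to p_j$, for $1\le i<j<k\le n$, are recursive when $n\ge4$. Their strict closure takes a set of indices to the interval it spans, and this has the anti-exchange property.

**Theorem 12.** *With respect to addition of facts:*

*(a) The four **DL** logics are equally expressive. So are $\mathbf{WFDL}(\partial)$, $\mathbf{WFDL}(\partial^*)$ and $\mathbf{WFDL}(\delta^*)$, and $\mathbf{WFDL}(\delta)$ is strictly more expressive than these three. Every **DL** logic is incomparable with every **WFDL** logic.*

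*(b) A theory in $\mathbf{WFDL}(\partial)$, $\mathbf{WFDL}(\partial^*)$ or $\mathbf{WFDL}(\delta^*)$ can be simulated in a **DL** logic iff its strict closure has the anti-exchange property. Deciding this is coNP-complete.*

*(c) A theory in a **DL** logic can be simulated in a **WFDL** logic iff its operator satisfies P6.*

The first sentence of (a) is the result of (Maher 2013).

## 6 Observing Only Defeasible Conclusions

One may regard strict conclusions as internal to a logic. What is observed is then the *defeasible part* $F\mapsto d_F$ of an operator. Let $c$ assign a map $c_F:\Sigma\to\{0,\frac12,1\}$ to each $F\subseteq\Sigma$. We say $q$ *clashes at* $F$ if $c_F(q)+c_F({\sim}q)>1$. Under P4 a clash reveals a strict value, and this allows $\Delta$ to be eliminated from the postulates.

**Theorem 13.** *The map $c$ is the defeasible part of an operator definable in $\mathbf{DL}(d)$ iff the following hold for all $F,X\subseteq\Sigma$.*

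*(i) $c_F(q)=1$ for $q\in F$.*

*(ii) If $q$ clashes at $F$, $c_F(q)=1$ and $F\subseteq X$, then $c_{X+q}=c_X$.*

*(iii) If every $q\in X\setminus F$ clashes at some subset of $X-q$, then $c_F\sqsubseteq c_{F+p}$ for all $p\in X$.*

*For $\mathbf{WFDL}(d)$ with $d\neq\delta$, the conditions are (i), and (ii) without the hypothesis $c_F(q)=1$.*

In contrast to Theorem 10, the two families now differ in succinctness even where both suffice.

**Theorem 14.** *There is a family of maps $c$, on $2n+2$ literals, that are defeasible parts of definable operators in all eight logics. Theories of size polynomial in $n$ suffice in each **WFDL** logic, whereas each **DL** logic requires size $2^{n^{\Omega(1)}}$.*

## 7 Simulation in WFDL wrt Addition of Rules

When ambiguity is blocked, individual defeat can still simulate team defeat. The transformation has to preserve which dependencies pass through negation, since these determine which loops fail. As in (Maher 2013), a defeater supplies the competition that added rules must face.

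**Definition 15.** For a theory $D$, the theory $T_1(D)$ contains:

1. the facts of $D$;
2. $\mathit{strict}(b_1),\dots,\mathit{strict}(b_k)\to q$, for each strict rule $b_1,\dots,b_k\to q$ of $D$;
3. for each $q\in\Sigma(D)$, encodings of the circuits
$$o_q=\bigvee_{s\in R[\sim q]}\Big(B_s\wedge\operatorname{not}\bigvee_{t\in R_{sd}[q],\,t>s}B_t\Big),\qquad w_q=\Big(\bigvee_{r\in R_{sd}[q]}B_r\Big)\wedge\operatorname{not}o_q,$$
where bodies are read as conjunctions and the inputs are the literals of $\Sigma(D)$;
4. $w_q\Rightarrow q$ and $o_q\leadsto{\sim}q$, for each $q\in\Sigma(D)$.

There is no transformation in the other direction.

**Example 16.** Let $D$ consist of
$$r_1:\ p\Rightarrow q\qquad r_2:\ \Rightarrow\neg q\qquad r_3:\ \Rightarrow u\qquad r_4:\ u\Rightarrow\neg u$$
with $r_1>r_2$ and $r_4>r_3$, so that $d(u)=\frac12$. Add the rule $\Rightarrow q$. Under individual defeat this rule cannot overcome $r_2$, so $q$ still depends positively on $p$. If we also add $u\Rightarrow p$ then $d(q)=\frac12$. If instead we add $q\Rightarrow p$, the loop fails and $d(q)=0$.

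Under team defeat, the added rule $\Rightarrow q$ removes every positive defeasible dependency of $q$, in any theory. The appendix shows that this rules out a simulation.

**Theorem 17.** *With respect to addition of rules, $T_1$ gives a simulation of $\mathbf{WFDL}(\partial)$ by $\mathbf{WFDL}(\partial^*)$. There is no other simulation of one **WFDL** logic by a different one. There is none, in either direction, between a **WFDL** logic and a **DL** logic.*

## 8 Simulation of Argumentation

With respect to addition of facts, consistent acceptance under any argumentation semantics can be reproduced.

**Corollary 18.** *Let $\mathit{Acc}$ map subsets of $\Sigma$ to subsets of $\Sigma$. There is a theory, of size linear in $|\Sigma|$ and the Boolean circuit size of $\mathit{Acc}$, with the following property in all eight logics. If $F\subseteq\mathit{Acc}(F)$ and $\mathit{Acc}(F)$ contains no complementary pair, then adding $F$ gives $d(q)=[q\in\mathit{Acc}(F)]$ for all $q\in\Sigma$.*

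For addition of rules we restrict attention to *simple* theories, which contain only defeasible rules and superiority statements. An *argument* is a finite tree consisting of a top rule and one argument for each literal in its body. An argument $\beta$ *defeats* $\alpha$ if the top rule $s$ of $\beta$ opposes the top rule $r$ of a subargument of $\alpha$, and $r\not>s$. A literal is *accepted* if it is the conclusion of an argument in the grounded extension (Dung 1995). We call this system **ARG**. It is the last-link version of ASPIC⁺ (Modgil and Prakken 2013) on simple theories.

Governatori et al. (2004) connected grounded semantics with ambiguity propagation. In the presence of superiority statements and added rules, the following transformation provides a connection in one direction.

**Definition 19.** For a simple theory $D$, the theory $T_2(D)$ replaces each rule $r: B_r\Rightarrow q$ by $B_r,n_r\Rightarrow q$ and $\Rightarrow n_r$, where $n_r$ is new. For each opposing $s>r$ it also contains $B_s\Rightarrow\neg n_r$, superior to $\Rightarrow n_r$. There are no other superiority statements.

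**Theorem 20.** *Restrict all theories to be simple, let additions be sets of defeasible rules, and compare only accepted literals with $+d$ conclusions. Then **ARG** simulates $\mathbf{WFDL}(\delta)$, by $T_2$, and simulates none of the other seven logics. None of the eight logics simulates **ARG**.*

## 9 Conclusions

| Additions | Relations |
|---|---|
| Facts | $\mathbf{DL}(\partial)\equiv\mathbf{DL}(\partial^*)\equiv\mathbf{DL}(\delta)\equiv\mathbf{DL}(\delta^*)$ |
| | $\mathbf{WFDL}(\partial)\equiv\mathbf{WFDL}(\partial^*)\equiv\mathbf{WFDL}(\delta^*)<\mathbf{WFDL}(\delta)$ |
| Rules | $\mathbf{DL}(\partial)\equiv\mathbf{DL}(\partial^*)$ and $\mathbf{DL}(\delta)\equiv\mathbf{DL}(\delta^*)$ |
| | $\mathbf{WFDL}(\partial)<\mathbf{WFDL}(\partial^*)$ |

*Figure 1. Equal ($\equiv$) and strictly smaller ($<$) expressiveness. All other pairs are incomparable. The relations within **DL** are due to Maher (2012; 2013).*

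For finite propositional theories under addition of facts, the expressive power of each of the eight logics is given by a short list of postulates. Within **DL**, the treatments of ambiguity and defeat leave no trace in that list. The treatment of failure does: finite failure imposes anti-exchange, and well-founded failure imposes decisiveness. Figure 1 shows the resulting comparisons, together with those for addition of rules.

We have not given postulates for behaviour under addition of rules. First-order theories, and argumentation with strict rules or weakest-link preferences under addition of rules, also remain to be treated.

## Appendix A Inference Rules for DL and WFDL

A *valuation* gives values to the unknowns $\Delta(q)$, $d(q)$ and $\sigma(q)$. In the ambiguity blocking logics, $\sigma$ is another name for $d$ and equation (3) is omitted. For a rule $r$, the values $\Delta(r)$, $d(r)$ and $\sigma(r)$ are minima over $B_r$. An empty minimum is $1$ and an empty maximum is $0$. A theory determines the equations

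$$\Delta(q)=[q\text{ is a fact}]\vee\bigvee_{r\in R_s[q]}\Delta(r)\tag{1}$$

$$d(q)=\Delta(q)\vee\big(\operatorname{not}\Delta({\sim}q)\wedge W(q)\big)\tag{2}$$

$$\sigma(q)=\Delta(q)\vee\bigvee_{r\in R_{sd}[q]}\Big(\sigma(r)\wedge\operatorname{not}\bigvee_{s\in R[\sim q],\,s>r}d(s)\Big).\tag{3}$$

Here $W(q)$ abbreviates $\bigvee_{r\in R_{sd}[q]}(d(r)\wedge\operatorname{not}O(r))$. Under individual and team defeat respectively, $O(r)$ abbreviates

$$\bigvee_{s\in R[\sim q],\,r\not>s}\sigma(s)\qquad\text{and}\qquad\bigvee_{s\in R[\sim q]}\Big(\sigma(s)\wedge\operatorname{not}\bigvee_{t\in R_{sd}[q],\,t>s}d(t)\Big).$$

The second expression depends only on $q$, and we also write it $O(q)$.

Let $\Phi(x,y)$ be the vector of right-hand sides, with unknowns in the scope of at least one $\operatorname{not}$ read from $y$, and the others from $x$. It is $\le$-monotone in $x$ and $\sqsubseteq$-monotone in both arguments. Let $\Psi(y)$ be the $\le$-least solution of $x=\Phi(x,y)$. This is reached by boundedly many iterations from $0$, so $\Psi$ is $\sqsubseteq$-monotone. Fixpoints of $\Psi$ are called *stable*.

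- The valuation of a theory in $\mathbf{DL}(d)$ is the $\sqsubseteq$-least fixpoint of $v\mapsto\Phi(v,v)$. The $+$ and $-$ inference rules listed in (Maher 2013) say precisely that the corresponding right-hand side is $1$ or $0$.
- The valuation in $\mathbf{WFDL}(d)$ is the $\sqsubseteq$-least stable valuation. Stable valuations are the partial stable models of the meta-program with its auxiliary predicates omitted. The least partial stable model is the well-founded model (Przymusinski 1990).

Both valuations are reached by iteration from the constant $\frac12$, and both satisfy the equations.

## Appendix B Proofs of Results

### B.1 The Postulates Characterize Definability

We begin with three lemmas used to show that the postulates are necessary. Fix a theory $D$, and let $H(X)$ consist of its facts and the heads of its strict rules with body contained in $X$.

**Lemma 21.** *The following hold for $D+F$, over its whole language.*

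*(a) $\{q:\Delta(q)=1\}$ is the least fixpoint of $X\mapsto F\cup H(X)$. The set $\{q:\Delta(q)\ne0\}$ is the greatest fixpoint in **DL** and the least in **WFDL**.*

*(b) The remaining values depend on $F$ only through $\Delta$. In **DL** this dependence is $\sqsubseteq$-monotone.*

*(c) Adding to $F$ a member of the greatest fixpoint leaves that fixpoint unchanged. Adding a member of the least fixpoint leaves both unchanged.*

*Proof.* Equation (1) applies $X\mapsto F\cup H(X)$ to each of the two sets. In **DL** they start as the empty set and the whole language. In computing $\Psi$ both start empty. This gives (a).

Equation (1) involves only $\Delta$, and (2) and (3) do not mention facts. So (1) can be solved first and its solution used as a parameter. This gives (b).

Let $Y$ and $X\supseteq Y$ be the greatest fixpoints for $F$ and $F+q$, where $q\in Y$. Then $q\in F\cup H(Y)\subseteq F\cup H(X)$, so $X$ is a fixpoint for $F$, and $X=Y$. If $q$ lies in the least fixpoint for $F$, that set is also a fixpoint for $F+q$, and hence the least one. ∎

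Below, a *maximal* rule in a set of rules is one that is maximal for the transitive closure of $>$.

**Lemma 22.** *In any valuation, if $\theta=W(q)>0$ then some $r\in R_{sd}[q]$ has $d(r)\ge\theta$ and $\sigma(s)\le1-\theta$ for all opposing $s>r$. If moreover $d\le\sigma$, then $W(q)\le\operatorname{not}W({\sim}q)$ and, under team defeat, $W(q)\le O({\sim}q)$.*

*Proof.* Under individual defeat, take $r$ attaining the maximum in $W(q)$, and note that $s>r$ implies $r\not>s$. Under team defeat, take $r$ maximal among the rules in $R_{sd}[q]$ with $d(r)\ge\theta$. For an opposing $s>r$, every $t\in R_{sd}[q]$ with $t>s$ has $d(t)<\theta$. So $\operatorname{not}O(q)\ge\theta$ forces $\sigma(s)\le1-\theta$.

If $d\le\sigma$ then $\sigma(r)\ge\theta$, and $d(s)\le1-\theta$ for all opposing $s>r$. Under team defeat, $r$ therefore contributes at least $\theta$ to $O({\sim}q)$. Under individual defeat, each $s\in R_{sd}[{\sim}q]$ has either $s>r$ and $d(s)\le1-\theta$, or $O(s)\ge\theta$. In both cases $W({\sim}q)\le1-\theta$. ∎

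The two inequalities of the lemma are trivial when $W(q)=0$.

**Lemma 23.** *In each of the logics other than $\mathbf{WFDL}(\delta)$, $d\le\sigma$. In $\mathbf{WFDL}(\delta)$, no literal has $d(q)=1$ and $\sigma(q)=0$.*

*Proof.* Only the propagating logics need attention. In **DL**, the rule $r$ of Lemma 22 shows that $v\mapsto\Phi(v,v)$ preserves $d\le\sigma$. In $\mathbf{WFDL}(\delta^*)$, if $d\le\sigma$ holds in $x$ and $y$, then it holds in $\Phi(x,y)$, by comparing (2) and (3) rule by rule. Hence $\Psi$ preserves it.

For $\mathbf{WFDL}(\delta)$, let $v_0=\frac12$ and $v_{n+1}=\Psi(v_n)$. This sequence is $\sqsubseteq$-increasing, and the claim holds for $v_0$. Assume it for $v_n$. Order the literals with $d=1$ in $v_{n+1}$ by when they first reach $1$: by the index $m\le n$ of the computation of $\Psi(v_m)$, and then by the step within that computation. We show, by induction on this order, that each such $q$ has $\sigma(q)\ne0$ in $v_{n+1}$.

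This is clear if $\Delta(q)=1$. Otherwise $O(q)=0$ in $v_m$, and some rule in $R_{sd}[q]$ has all its body literals earlier than $q$. Choose $r$ maximal among such rules. They include every $t\in R_{sd}[q]$ with $d(t)=1$ in $v_m$. Thus each opposing $s>r$ has $\sigma(s)=0$ in $v_m$, and hence in $v_n$. By assumption $d(s)\neq1$ in $v_n$. So (3) gives $\sigma(q)\ge\sigma(r)\wedge\frac12>0$ in $v_{n+1}$. ∎

**Proof of Theorem 8, necessity.** P1, and P6 for **WFDL**, follow from Lemma 21(a). P2, and P3 for **DL**, follow from parts (b) and (c).

For P5 in **DL**, let $X_0$ be the whole language and $X_{k+1}=F\cup H(X_k)$. Take the least $k$ for which $X_k$ omits one of $p,q$, say $p$. The sequence for $F+q$ agrees with this one up to $X_{k-1}$. Its next term is $X_k+q$, which omits $p$. Thus $\Delta_{F+q}(p)=0$. (This is the construction of antimatroids from rooted sets or Horn rules (Korte et al. 1991; Yoshikawa et al. 2017), read in terms of finite failure.)

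Equation (2) gives $\Delta(q)\le d(q)\le\Delta(q)\vee\operatorname{not}\Delta({\sim}q)$. Outside $\mathbf{WFDL}(\delta)$, Lemmas 22 and 23 give
$$\operatorname{not}d({\sim}q)=\operatorname{not}\Delta({\sim}q)\wedge\big(\Delta(q)\vee\operatorname{not}W({\sim}q)\big)\ge\operatorname{not}\Delta({\sim}q)\wedge W(q),$$
and P4 follows.

In $\mathbf{WFDL}(\delta)$, suppose $d(q)=d({\sim}q)=1$ and $\Delta(q)=0$. By (2), $W(q)=W({\sim}q)=1$. Take $r$ from Lemma 22. By Lemma 23, $\sigma(r)>0$, and $d(s)<1$ for all opposing $s>r$. So $O({\sim}q)>0$, contradicting $W({\sim}q)=1$. This proves P4⁻. ∎

Three further lemmas are needed for sufficiency.

**Lemma 24.** *Suppose the propositions of Definition 4, and their negations, have no other rules or facts. In all eight logics, $\mathit{strict}(p)$ has $\Delta$-, $d$- and $\sigma$-value $\Delta(p)$. If $d=\sigma$ on the inputs of an encoded circuit, then the $d$- and $\sigma$-values of each gate equal its value in the circuit.*

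*Proof.* The superior rule $\Rightarrow\neg\mathit{strict}(p)$ has an empty body. It makes the second disjunct of (2) and of (3) zero for $\mathit{strict}(p)$.

A gate $g$ has $\Delta(g)=\Delta(\neg g)=0$. For $\wedge,\vee,0,1$ there are no opposing rules, and the equations give the claim directly. For $g=\operatorname{not}h$ they give $d(g)=\operatorname{not}\sigma(h)$ and $\sigma(g)=\operatorname{not}d(h)$. For the constant $\frac12$ we have $h=g$, and both values remain $\frac12$ throughout the iteration. ∎

Part (b) of the next lemma is a form of the fact that closed sets of a convex geometry are generated by their extreme points (Edelman and Jamison 1985).

**Lemma 25.** *Let $K$ be a closure operator on $\Sigma$.*

*(a) $K(F)$ is the least solution of $X=F\cup\{q:q\in K(X-q)\}$.*

*(b) Suppose $K$ has the anti-exchange property. If $q\in K(X-q)$ for every $q\in X\setminus F$, then $X\subseteq K(F)$. In particular, the solution in (a) is unique.*

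*Proof.* (a) If $X\supseteq F$ and $q\in K(F)\setminus F$, then $F\subseteq X-q$. So the right-hand side contains $K(F)$. For $X=K(F)$ it is also contained in $K(F)$.

(b) Suppose not, and take a maximal closed set $Z\supseteq F$ with $X\not\subseteq Z$. By maximality, $X\subseteq K(Z+p)$ for every $p\in X\setminus Z$. By anti-exchange there is only one such $p$. But then $p\in K(X-p)\subseteq Z$, a contradiction. ∎

**Lemma 26.** *If $C$ satisfies P1–P3, then $L$ and $G$ are closure operators and the circuits of Definition 5 exist.*

*Proof.* By P1, $L$ and $G$ are extensive and monotone, so the monotone circuits exist. Adding one literal at a time, P1–P3 give
$$F\subseteq X\subseteq L(F)\ \text{ implies }\ C(F)=C(X),\qquad F\subseteq X\subseteq G(F)\ \text{ implies }\ C(F)\sqsubseteq C(X).\tag{4}$$
Idempotence of $L$ and $G$ follows.

For the ternary circuit we adapt the normal form for regular ternary functions (Mukaidono 1986). With inputs $x_p$, and for $E\subseteq\Sigma$, let
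$$\tau_E=\bigwedge_{p\in L(E)}x_p\wedge\bigwedge_{p\notin G(E)}\operatorname{not}x_p,\qquad 
w_q=\bigvee_{E:\,d_E(q)=1}\tau_E\ \vee\ \Big(\tfrac12\wedge\operatorname{not}\bigvee_{E:\,d_E(q)=0}\tau_E\Big).$$
Evaluate these at $x=\Delta_F$. Then $\tau_F=1$, and (4) gives two further properties.

- If $\tau_E=1$ then $E\subseteq L(F)\subseteq G(E)$, so $C(E)\sqsubseteq C(L(F))=C(F)$.
- If $\tau_E\neq0$ then $E\cup F\subseteq G(E)\cap G(F)$, so both $C(E)$ and $C(F)$ are $\sqsubseteq C(E\cup F)$.

If $d_F(q)=1$, the term $\tau_F$ gives $w_q=1$. If $d_F(q)=0$, then $\tau_F$ makes the parenthesis $0$, and the second property makes the first disjunction $0$. If $d_F(q)=\frac12$, the first property shows that neither disjunction is $1$, and so $w_q=\frac12$. ∎

**Proof of Theorem 8, sufficiency.** P6 makes P3 vacuous, so $T(C)$ is defined in both (a) and (b).

Consider the fixpoints of Lemma 21(a) for $T(C)+F$. The least omits $\omega$ and the greatest contains it. The other new propositions are determined, acyclically and monotonically, by $\omega$ and the literals of $\Sigma$. Restricted to $\Sigma$, the least fixpoint is therefore the least solution of the equation in Lemma 25 for $K=L$, which is $L(F)$. The greatest fixpoint is the greatest solution for $K=G$, which under P5 is $G(F)$. So the strict values are $\Delta_F$ in **DL** under P5, and in **WFDL** under P6.

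By Lemma 24, the two rules for $q\in\Sigma$ have $d$- and $\sigma$-values $\Delta(e_q)$ and $d_F(q)$ respectively, and $\Delta(e_q)\le\Delta_F(q)\le d_F(q)$. These rules occur in no superiority statement. In every logic, (2) therefore becomes
$$d(q)=\Delta_F(q)\vee\big(d_F(q)\wedge\operatorname{not}d_F({\sim}q)\big)=d_F(q)\wedge\big(\Delta_F(q)\vee\operatorname{not}d_F({\sim}q)\big).$$
This equals $d_F(q)$ by P4, which proves (a) and (b).

For (c), call $q$ *exceptional at* $F$ if $d_F(q)=\frac12$ and $d_F({\sim}q)=1$. In that case $\Delta_F(q)=\Delta_F({\sim}q)=0$, by P4⁻ and P6. Reset all exceptional values to $0$. The resulting operator $C'$ satisfies P1, P2, P4 and P6.

Extend the ternary circuit of $T(C')$ with outputs $y_q=[q\text{ is exceptional at }F]$. By (4) and P6, these are Boolean functions of $\Delta_F$. Add $r_1,r_2,r_3$ of Example 7, with their superiority statements and with $z$ new. For these rules, $\Psi$ sets $\sigma(z)=0$ and keeps $d(z)=\frac12$. Finally, for each $q\in\Sigma$ add $y_q,z\Rightarrow q$, superior to $w_{\sim q}\Rightarrow{\sim}q$.

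If neither $q$ nor ${\sim}q$ is exceptional, their new rules have value $0$, and the calculation above applies. If $q$ is exceptional, its new rule has $d=\frac12$ and $\sigma=0$, the rule $w_{\sim q}\Rightarrow{\sim}q$ has value $1$, and the other rules for $q$ and ${\sim}q$ have value $0$. Then $O({\sim}q)=0$ and $O(q)=\frac12$. So $d({\sim}q)=1$ and $d(q)=\frac12$, as required. ∎

**Proof of Corollary 9.** Lemma 21 holds for such a logic as it does for **DL**, and the proofs of P1, P2, P3 and P5 used nothing else. Apply Theorem 8(a). ∎

**Proof of Theorem 10.** The circuits in part 1 of Definition 5 are copies of circuits for $L$ and $G$ with one input set to $0$. Hence $T(C)$ can be given size $O((k+|\Sigma|)^2)$. In case (c) the inputs $\Delta_F$ are Boolean. Tracking the two bits "is $1$" and "is $0$" at each gate then yields circuits of linear size for $C'$ and the $y_q$.

Conversely, let $D$ define $C$. Unrolling the iterations of Lemma 21(a) gives monotone circuits for $L$ and $G$. Next, for each $q\in\Sigma$, add an input $x_q$ as a disjunct to equation (1) of $D$. At $x=\Delta_F$, the sets in Lemma 21(a) are computed from the facts $L(F)$ and $G(F)$ respectively. By Lemma 21(b) and (c), the resulting valuation is that of $D+F$.

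With $N$ unknowns, a $\sqsubseteq$-iteration converges within $N$ steps and a $\le$-iteration within $2N$. Unrolling them gives a ternary circuit of polynomial size that maps $\Delta_F$ to $d_F$. All these circuits are computable from $D$ in polynomial time, which gives the last statement. ∎

### B.2 Finite Failure and Well-Founded Failure

**Proof of Theorem 12.** The equivalences, the inclusion and both criteria follow from Theorem 8, since P4 implies P4⁻ and P6 implies $G=L$. Examples 7 and 11 give the separations.

A violation $(F,p,q)$ of anti-exchange can be checked in polynomial time. For hardness, Bichoupan (2022, Theorem 4) shows that it is coNP-complete to decide whether the closure operator of a set of implications has the anti-exchange property and has the empty set closed. The latter condition is easily tested. Read the implications as strict rules. Negative literals occur in no rule, so they do not affect anti-exchange. ∎

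### B.3 Observing Only Defeasible Conclusions

**Proof of Theorem 13.** Suppose $c$ is such a defeasible part. Condition (i) follows from P1 and P4. If $q$ clashes at $F$, then P4 forces $\Delta_F(q)=c_F(q)>0$, and under P6 this value is $1$. So P1 and P2 give (ii), in both versions. Under the hypothesis of (iii), each $q\in X\setminus F$ lies in $G(X-q)$. In **DL**, Lemma 25(b) gives $X\subseteq G(F)$, and P2 and P3 give (iii).

Conversely, form a theory of strict rules containing $\omega\to\omega$. Whenever $q\notin Y$ clashes at $Y$, include $Y\to q$ if $c_Y(q)=1$, and $Y,\omega\to q$ otherwise. Let $\Delta_F$ be the strict values of this theory, with $F$ added, in the target logic. We check that $(\Delta_F,c_F)$ satisfies the postulates. Those that concern only $\Delta$ hold by Theorem 8.

Applying (ii) along a strict derivation gives $c_F=c_{L(F)}$, and hence P2. In **DL**, the set $X=G(F)$ satisfies the hypothesis of (iii), which gives P3. Since $c_{F+q}(q)=1$, P2 and P3 imply $\Delta_F\le c_F$. If $q$ clashes at $F$, then $\Delta_F(q)\ge c_F(q)$ by construction. (In the **WFDL** case, every clash has $c_F(q)=c_{F+q}(q)=1$.) If $q$ does not clash, then $c_F(q)\le\operatorname{not}c_F({\sim}q)$. Thus P4 holds, and Theorem 8 applies. ∎

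**Proof of Theorem 14.** Tardos (1988) gives a family of monotone Boolean functions $f$ of $n$ variables that have circuits of polynomial size but need monotone circuits of size $2^{n^{\Omega(1)}}$. We use undefined values to force monotonicity, an idea from (Ikenmeyer et al. 2019).

Let $\Sigma$ consist of $p_1,\dots,p_n,y$ and their negations. Put $a_i=[p_i\in F\text{ or }\neg p_i\in F]$ and
$$c_F(p_i)=c_F(\neg p_i)=a_i\vee\tfrac12,\qquad c_F(\neg y)=[\neg y\in F],$$
$$c_F(y)=[y\in F]\vee\big([\neg y\notin F]\wedge(f(a)\vee\tfrac12)\big).$$
Give $y$ and $\neg y$ the strict values $[y\in F]$ and $[\neg y\in F]$. If $p_i$ and $\neg p_i$ get strict value $a_i$, then P1, P2, P4 and P6 hold, and Theorem 10 gives **WFDL** theories of polynomial size. If they get $a_i\vee\frac12$, then P1–P5 hold, with P3 following from the monotonicity of $f$. So $c$ is also obtainable in **DL**.

Let $D$ be any **DL** theory with defeasible part $c$. Each of $p_i,\neg p_i$ clashes at the singleton of the other, so $p_i\in G(\emptyset)$ by Lemma 25(b). By Lemma 21(c), the $-\Delta$ conclusions of $D+F$ are then the same for all $F\subseteq\{p_1,\dots,p_n\}$. Treat them as constants.

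The other inference rules are monotone in $F$ and in the conclusions already drawn. Unrolling them gives a monotone circuit, of size polynomial in $n$ and the size of $D$, that decides $+d\,y$. This circuit computes $f$. ∎

### B.4 Simulation in WFDL wrt Addition of Rules

**Proof of Theorem 17.** *The simulation.* Let $A$ be a modular set of rules. Let $v$ be a valuation for $D+A$ that satisfies (1). The new literals of $T_1(D)$ depend acyclically on the old ones, so their equations determine an extension $\hat v$ of $v$. Every stable valuation of $T_1(D)+A$ has this form.

In the system $x=\Phi(x,\hat v)$ for $T_1(D)+A$ under $\partial^*$, eliminate the new unknowns by substitution. This preserves the least solution. The proposition $\mathit{strict}(b)$ becomes $\Delta(b)$, the $\wedge$ and $\vee$ gates combine values from $x$, and each $\operatorname{not}$ gate reads its input from $\hat v$. Equation (1) becomes that of $D+A$.

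Let $\varepsilon_q=\bigvee_{r\in R_s[q]}\Delta(r)$ and $P_q=\bigvee_{r\in R_{sd}[q]}d(r)$, both over the rules of $D$. Let $a_q$ be the maximum $d$-value of the strict or defeasible rules of $A$ for $q$, and $b_q$ that of all rules of $A$ for ${\sim}q$. For $q\notin\Sigma(D)$ put $o_q=w_q=0$. Equation (2) becomes
$$d(q)=\Delta(q)\vee\Big(\operatorname{not}\Delta({\sim}q)\wedge\big(\varepsilon_q\vee(P_q\wedge\operatorname{not}o_q)\vee a_q\big)\wedge\operatorname{not}(\varepsilon_{\sim q}\vee w_{\sim q}\vee o_q\vee b_q)\Big),$$
with everything under $\operatorname{not}$ read from $v$.

By (1), $\varepsilon_p\le\Delta(p)$ for every $p$, both in $v$ and in any solution $x$. Lemma 22, applied to $D$ under team defeat, gives $w_{\sim q}\le o_q$. So the equation simplifies to
$$d(q)=\Delta(q)\vee\big(\operatorname{not}\Delta({\sim}q)\wedge(P_q\vee a_q)\wedge\operatorname{not}(o_q\vee b_q)\big).$$
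This is the equation of $D+A$ under $\partial$. Hence $v$ is stable iff $\hat v$ is, and the least stable valuations agree on $\Sigma(D+A)$.

*Team defeat does not simulate individual defeat.* Fix either treatment of ambiguity, and suppose $D'$ under team defeat simulates the theory $D$ of Example 16. With $m$ new, let
$$A_0=\{\Rightarrow q,\ \ \Rightarrow m,\ \ \Rightarrow\neg m,\ \ m\Rightarrow p\},\qquad A_1=A_0+\{u\Rightarrow p\},\qquad A_2=A_0+\{q\Rightarrow p\}.$$
In $D+A_i$ we have $d(m)=0$. So, as in the example, $d(q)=d(u)=\frac12$ for $i=1$, and $d(q)=0$ for $i=2$.

Let $\Phi_i$ belong to $D'+A_i$, and let $v$ be the valuation of $D'+A_1$. In $v$, $d(q)=d(u)=\frac12$. The last rule of $A_i$ occurs only in the equations for $d(p)$, $\sigma(p)$ and $d(\neg p)$.

If ambiguity is propagated, then $\sigma(m)=1$ in $v$ and in every solution of either system $x=\Phi_i(x,v)$. So $\sigma(p)=O(\neg p)=1$ regardless of that last rule. If ambiguity is blocked, $O(\neg p)$ is read from $v$, where $d(q)=d(u)$. At these valuations, then, the two systems differ only in that $W(p)$ uses $d(u)$ in the first and $d(q)$ in the second.

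It follows that $v=\Phi_2(v,v)$. Let $x\le v$ be the least solution of $x=\Phi_2(x,v)$. Its strict values are those of $v$. The rule $\Rightarrow q$ makes $W(q)=\operatorname{not}O(q)$, which is read from $v$. So in $x$ we have $d(q)=\frac12\ge d(u)$. Consequently $\Phi_1(x,v)\le\Phi_2(x,v)=x$.

Since $v$ is the least fixpoint of $\Phi_1(\cdot,v)$, we get $v\le x$. Thus $v$ is stable for $D'+A_2$, and the least stable valuation of $D'+A_2$ has $d(q)=\frac12$. This contradicts the simulation.

*The remaining cases.* By Example 7 and Theorem 8(b), $\mathbf{WFDL}(\delta^*)$ does not simulate $\mathbf{WFDL}(\delta)$, even with the empty addition.

If one logic simulates another, the two must agree on every set of rules, because such a set can be added using entirely new symbols. The set $\{p\Rightarrow p\}$ distinguishes **DL** from **WFDL**. The standard example
$$\{\Rightarrow p,\ \ \Rightarrow\neg p,\ \ \neg p\Rightarrow\neg q,\ \ \Rightarrow q\}\tag{5}$$
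has $d(q)=1$ under blocking and $d(q)=0$ under propagation. ∎

### B.5 Simulation of Argumentation

**Proof of Corollary 18.** Use only parts 3 and 4 of Definition 5, with a circuit for $\mathit{Acc}$. By Lemma 24,
$$d(q)=[q\in F]\vee([{\sim}q\notin F]\wedge w_q\wedge\operatorname{not}w_{\sim q}).$$
This equals $w_q$ under the stated conditions. ∎

In a simple theory, say that a set of literals $J$ *beats* $r$ if some opposing $s>r$ has $B_s\subseteq J$. Let $S(J)$ be the set of literals derivable using only rules not beaten by $J$. It shrinks as $J$ grows.

**Lemma 27.** *For a simple theory in $\mathbf{WFDL}(\delta)$ or $\mathbf{WFDL}(\delta^*)$, the literals with $d=1$ form the least set $J$ that contains $q$ whenever some rule $r$ for $q$ has $B_r\subseteq J$ and:*

- *for $\delta$: ${\sim}q\notin S(J)$;*
- *for $\delta^*$: every opposing $s$ has $r>s$ or $B_s\not\subseteq S(J)$.*

*Proof.* For a valuation $y$, let $J_y=\{q:d(q)=1\}$ and $S_y=\{q:\sigma(q)\ne0\}$. After the first iteration, which proves nothing, all strict values are $0$. Then $S_{\Psi(y)}=S(J_y)$, and $J_{\Psi(y)}$ is the set derivable by rules with $O(r)=0$ in $y$.

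The condition $O(r)=0$ depends only on $J_y$ and $S_y$, and persists as $J_y$ grows and $S_y$ shrinks. When $S_y=S(J_y)$ it is the condition in the lemma. So the limit is closed in the stated sense. If $J$ is any closed set, induction gives $J_y\subseteq J$ and $S_y\supseteq S(J)$ for every iterate $y$. ∎

**Proof of Theorem 20.** *The simulation.* Let $J$ be the set of Lemma 27 for $D+A$ under $\delta$. Let $J'$ be the set of literals of $\Sigma(D+A)$ accepted from $T_2(D)+A$. Call an argument *ordinary* if its conclusion is in $\Sigma(D+A)$. Ordinary arguments correspond to derivation trees of $D+A$.

An ordinary argument is defeated exactly by the arguments for complements of its ordinary subconclusions, and by the arguments for $\neg n_r$ where it uses $r$. An argument for $\neg n_r$ cannot be defeated at its top rule. It is therefore in the grounded extension as soon as its immediate subarguments are.

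To show $J\subseteq J'$, we check that $J'$ is closed. If $p\notin S(J')$, every argument for $p$ uses a rule beaten by $J'$, and so is defeated by a grounded argument. Suppose some rule for $q$ has its body in $J'$, and ${\sim}q\notin S(J')$. Take a maximal such rule $r$. No opposing $s>r$ is beaten by $J'$, so each has $B_s\not\subseteq S(J')$. Thus every argument for ${\sim}q$, and for $\neg n_r$ if $r$ is in $D$, is defeated by a grounded argument. The argument built from $r$ and grounded arguments for $B_r$ is therefore grounded, and $q\in J'$.

To show $J'\subseteq J$, let $E$ be the set of arguments whose ordinary subarguments all have conclusions in $J$. Each $p\in J$ has ${\sim}p\notin S(J)$. So an ordinary argument that uses no rule beaten by $J$ has no defeater in $E$.

Let $\alpha$ be defended by $E$. We show by induction that each ordinary subargument of $\alpha$ has its conclusion $q$ in $J$. The corresponding rule of $D+A$ has its body in $J$, by the induction hypothesis. If ${\sim}q\in S(J)$, some argument for ${\sim}q$ defeats $\alpha$ and has no defeater in $E$, which is impossible. So $q\in J$. Hence $E$ contains every argument it defends, and so it contains the grounded extension.

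*The separations.* On (5), **ARG** does not accept $q$, unlike the blocking logics. On $\{p\Rightarrow p,\ \Rightarrow\neg p\}$ it accepts $\neg p$, unlike $\mathbf{DL}(\delta)$ and $\mathbf{DL}(\delta^*)$. These six logics are therefore incomparable with **ARG**.

In $\mathbf{WFDL}(\delta)$ and $\mathbf{WFDL}(\delta^*)$, adding $\neg q\Rightarrow\neg q$ to a simple theory does not change the set $J$ of Lemma 27. Indeed, the map $S$ is unchanged, and the premises for deriving $q$ already imply $\neg q\notin S(J)$. However, **ARG** accepts $q$ from $\Rightarrow\neg q$ and a superior rule $\Rightarrow q$. Once $\neg q\Rightarrow\neg q$ is added, every argument has a defeater and nothing is accepted. So neither logic simulates **ARG**.

Finally, let $D$ have rules $r_1,r_2:\ \Rightarrow q$ and $s_1,s_2:\ \Rightarrow\neg q$, with $r_1>s_1$ and $r_2>s_2$. Let $A=\{\Rightarrow q,\ \Rightarrow p,\ \neg q\Rightarrow\neg p\}$, with $p$ new. By Lemma 27, $\mathbf{WFDL}(\delta^*)$ proves $p$ but not $q$ from $D+A$.

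Suppose **ARG** accepts $p$ from some $D'+A$. Then some stage $E$ in the construction of the grounded extension defends the sole argument for $p$ without containing it. For every argument $\beta$ for $\neg q$, a member of $E$ defeats the extension of $\beta$ by $\neg q\Rightarrow\neg p$. It cannot do so at the top rule, so it defeats $\beta$. Hence $E$ defends the added argument $\Rightarrow q$, and $q$ is accepted. So **ARG** does not simulate $\mathbf{WFDL}(\delta^*)$. ∎
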